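# Exact Summability Conditions on Nonincreasing Learning Rates for the Online Split-Complex Gradient Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how slowly the learning rate of the online split-complex gradient algorithm may decay. We consider two-layered networks, activations that are bounded together with all their derivatives, and nonincreasing rates with $\eta_m\to0$ and $\sum\eta_m=\infty$. The weights are not assumed bounded. With at least three training examples, the gradient tends to zero for every such activation, training set and initial weight exactly when $\sum\eta_m^3<\infty$ under cyclic presentation. Under random reshuffling (almost surely) or forward-backward presentation, the exact condition is $\sum\eta_m^5<\infty$. If $\sum\eta_m^5=\infty$, one network with a single complex weight fails for every sequence of presentation orders, adaptive ones included. The activations in the counterexamples are oscillatory and depend on the rates. With two examples presented cyclically, no summability condition is needed.

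## 1. Introduction

Online gradient training updates a network after each example. A cycle through the training set therefore differs from a batch step, and the learning rate $\eta_m$ is decreased to keep the differences from accumulating. Since a small rate also slows training, one would like to know how much decay is really required.

For two-layered complex-valued neural networks (CVNNs), Zhang, Xu and Wang [1] proved that the online split-complex gradient (OSCG) algorithm drives the gradient of the error to zero. They require the activation and its first two derivatives to be bounded, but impose no bound on the weights. Following [2], they take $\eta_m=\eta_0/(1+N\eta_0m)$ with $N$ large and $\eta_0$ small.

More is known about finite sums with Lipschitz gradients. Given $\sum\eta_m=\infty$, the classical condition is $\sum\eta_m^2<\infty$ [3]. It has been relaxed to $\sum\eta_m^3<\infty$, for the lower limit of the gradient norm in [4] and for the full limit in [5, 6]. To our knowledge this is the weakest such condition available without bounded iterates, for both cyclic presentation and random reshuffling. For bounded iterates and sufficiently smooth errors, no summability is needed [7]. On the negative side, the examples of [8] rely on a gradient that is not globally Lipschitz, and the lower bounds of [9] concern rates of convergence on convex problems.

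We find the exact condition for nonincreasing rates, at least three examples, and activations bounded with all their derivatives.

- For cyclic presentation, the cubic condition is necessary.
- For random reshuffling and forward-backward presentation, $\sum\eta_m^5<\infty$ suffices. Here four bounded derivatives are enough.
- No rule for ordering the examples within a cycle can weaken this fifth-power condition.

More generally, every distribution of independently drawn orders has exponent 3 or 5, and a finite count decides which. Our counterexamples have divergent weights, as they must by [7], and their activations are not sigmoids.

Several ingredients have precedents. The modified error in Lemma 3.1 comes from backward error analysis as in [10], and reversing the order to cancel a bias appears in [11]. Auxiliary iterates are a standard device [12]. The two-example argument rests on the descent property of the difference-of-convex algorithm [13]. The counterexamples resemble the ratchets of statistical physics [14].

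Section 2 fixes the model. Section 3 states the results, and Section 4 proves them. Section 5 evaluates the criterion on examples, and Section 6 concludes.

## 2. Network Structure and Learning Method

The network has $L$ inputs, one output and weights $\mathbf w=\mathbf w^R+i\mathbf w^I\in\mathbb C^L$. Its response to $\mathbf z\in\mathbb C^L$ is

$$O=f(U^R)+if(U^I),\qquad U^R+iU^I=\sum_{l=1}^Lw_lz_l.\tag{2.1}$$

Put $\theta=(\mathbf w^R,\mathbf w^I)\in\mathbb R^{2L}$. For training examples $\{\mathbf z^q,d^q\}_{q=1}^Q$ with responses $O^q$, let

$$E_q(\theta)=\tfrac12|O^q-d^q|^2,\qquad E=\sum_{q=1}^QE_q.\tag{2.2}$$

We write $C_b^n$ for the functions whose derivatives of orders $0,\dots,n$ are continuous and bounded. If $f\in C_b^n$, then each $E_q\in C_b^n$.

Fix an integer $r\ge1$. An *order* is a word $\sigma$ of length $rQ$ containing each of $1,\dots,Q$ exactly $r$ times. In cycle $m$, the algorithm follows an order $\sigma_m$:

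$$\theta^{mrQ+j}=\theta^{mrQ+j-1}-\eta_m\nabla E_{\sigma_m(j)}(\theta^{mrQ+j-1}),\qquad 1\le j\le rQ.\tag{2.3}$$

We abbreviate $\theta_m=\theta^{mrQ}$. The property under study is

$$\lim_{n\to\infty}\|\nabla E(\theta^n)\|=0.\tag{2.4}$$

*Cyclic presentation*, used in [1], repeats $(1,\dots,Q)$. *Forward-backward presentation* repeats $(1,\dots,Q,Q,\dots,1)$. *Random reshuffling* draws independent uniform permutations. We use two assumptions, the second only where stated.

**(A1)** The rates are deterministic, positive and nonincreasing, with $\eta_m\to0$ and $\sum\eta_m=\infty$.

**(A2)** The orders $\sigma_m$ are independent and identically distributed. A fixed order is a special case.

Let $N_{pq}(\sigma)$ count the pairs $j<j'$ with $\sigma(j)=p$ and $\sigma(j')=q$, and set

$$\Omega_{pq}=N_{pq}-N_{qp},\qquad \Gamma_{pql}=\Omega_{pq}+\Omega_{ql}+\Omega_{lp}.\tag{2.5}$$

Under (A2), the presentation is *balanced* if $\mathbb E\Gamma_{pql}=0$ for all $p,q,l$. Random reshuffling and forward-backward presentation are balanced. Cyclic presentation with $Q\ge3$ is not, because $\Gamma_{123}=1$.

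Below, $\mathbb E_m$ denotes expectation conditional on the history before cycle $m$. Constants $C$, including those implicit in $O(\cdot)$, are deterministic and independent of $m$ and of the current weights.

## 3. Main Results

We begin with sufficient conditions. A balanced cycle is close to a gradient step for a modified error, perturbed by centered noise.

**Lemma 3.1.** *Assume (A1), (A2), a balanced presentation and $f\in C_b^4$. There is $P\in C_b^2$ such that*

$$\theta_{m+1}=\theta_m-r\eta_m\nabla(E+\eta_mP)(\theta_m)+\eta_m^2\xi_m+O\big(\eta_m^2\|\nabla E(\theta_m)\|+\eta_m^3\big),\tag{3.1}$$

*where $\|\xi_m\|\le C$ and $\mathbb E_m\xi_m=0$.*

A direct descent estimate for (3.1) loses $O(\eta_m^4)$ per cycle to the variance of the noise. The next lemma avoids this loss.

**Lemma 3.2.** *Under the hypotheses of Lemma 3.1, if $\sum\eta_m^5<\infty$, then*

$$\sum_m\eta_m\,\mathbb E\|\nabla E(\theta_m)\|^4<\infty.\tag{3.2}$$

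We pass from series to limits by a standard fact.

**Lemma 3.3.** *Assume (A1). Let $a_m\ge0$ and $|a_{m+1}-a_m|\le C\eta_m$. If $\sum_{m:\,a_m\ge\varepsilon}\eta_m<\infty$ for every $\varepsilon>0$, then $a_m\to0$.*

Part (i) of the following theorem is known [5, 6] and is included for completeness.

**Theorem 3.4.** *Assume (A1).*

(i) *If $f\in C_b^2$ and $\sum\eta_m^3<\infty$, then (2.4) holds for every sequence of orders.*

(ii) *If $f\in C_b^4$, $\sum\eta_m^5<\infty$, and (A2) holds with a balanced presentation, then (2.4) holds almost surely.*

(iii) *If $f\in C_b^2$, $Q=2$, and the presentation is cyclic, then (2.4) holds.*

For necessity, let $Q\ge3$. We make a real weight climb a gentle slope. Take a smooth 1-periodic function $\phi$ and a real number $a$. Take also a function $v(x,\tau)$ that is 1-periodic in $x$ and smooth for small $|\tau|$. Put

$$h_1=-(\phi-a)\phi',\qquad h_2=-\phi\phi',\qquad h_3=-h_1-h_2-v(\cdot,\tau),\tag{3.3}$$

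and $h_q=0$ for $q>3$. Let $T^\sigma_{\eta,\tau}$ be the result of applying the maps $x\mapsto x+\eta h_q(x)$ in the order $\sigma$. This is one cycle for an error whose derivative is $v(\cdot,\tau)$. Angle brackets denote the mean over a period.

**Lemma 3.5.** *In each case below, one can choose $\phi,a,v$ and $\varepsilon\in(0,1)$ so that*

$$v(x,0)=0,\qquad \partial_\tau v(0,0)>0,\qquad \langle v(\cdot,\tau)\rangle\ge\varepsilon\tau^k,\tag{3.4}$$

*and the stated inequalities hold, for all $x$, all small $\tau>0$ and all $\eta\in[\tau,\tau+\varepsilon\tau^k]$.*

(i) *With $k=2$: $T^\sigma_{\eta,\tau}(x)-x\ge2\varepsilon\tau^3$ for every order $\sigma$.*

(ii) *With $k=1$, given a distribution of orders with $\mathbb E\Gamma_{123}\ne0$: $\mathbb ET^\sigma_{\eta,\tau}(x)-x\ge2\varepsilon\tau^2$ and $|T^\sigma_{\eta,\tau}(x)-x|\le C\tau^2$.*

Each slope suits only a narrow band of rates. The next lemma joins the slopes into a bounded function with infinitely many drops.

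**Lemma 3.6.** *Assume (A1). Let $k,v,\varepsilon$ be as in Lemma 3.5, and let $\sum\eta_m^{2k+1}=\infty$. There are $V\in C_b^\infty([0,\infty))$, $\delta\in(0,1/10)$, and sequences $\tau_m>0$ and $b_m\to\infty$ such that, for all large $m$,*

$$\tau_m\le\eta_m\le\tau_m+\varepsilon\tau_m^k,\qquad 0\le b_{m+1}-b_m\le\varepsilon\tau_m^{k+1},\tag{3.5}$$

$$V'(x)\le v(x,\tau_m)\quad\text{whenever }|x-b_m|\le2\delta.\tag{3.6}$$

*Moreover, $V'(x)\le-1/2$ for arbitrarily large $x$.*

These lemmas give the counterexamples.

**Theorem 3.7.** *Assume (A1), and let $L=1$ and $Q\ge3$.*

(i) *If $\sum\eta_m^5=\infty$, there are $f\in C_b^\infty$ and a training set such that*

$$\limsup_{m\to\infty}\|\nabla E(\theta_m)\|>0\tag{3.7}$$

*for every initial weight with real part at least 1 and every sequence of orders.*

(ii) *If $\sum\eta_m^3=\infty$ and (A2) holds with an unbalanced presentation, there are $f\in C_b^\infty$ and a training set such that (3.7) has probability at least $1/2$ from each such initial weight. In particular, (3.7) holds if the order is fixed.*

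Together, Theorems 3.4 and 3.7 give the exact criterion.

**Theorem 3.8.** *Assume (A1), (A2) and $Q\ge3$. Let $\gamma=5$ if the presentation is balanced, and $\gamma=3$ otherwise. Property (2.4) holds almost surely for every $L$, every $f\in C_b^\infty$, every set of $Q$ examples and every initial weight if and only if*

$$\sum_m\eta_m^\gamma<\infty.\tag{3.8}$$

## 4. Proofs

*Proof of Lemma 3.1.* Write $g_q=\nabla E_q$ and $H_q=\nabla^2E_q$, evaluated at $\theta_m$. Expanding the steps of the cycle gives

$$\theta_{m+1}=\theta_m-r\eta_m\nabla E+\eta_m^2\sum_{p,q}N_{pq}(\sigma_m)H_qg_p+O(\eta_m^3).\tag{4.1}$$

Let $\xi_m$ be the double sum minus its conditional mean. With $c_p=\mathbb E\Omega_{p1}$, balance gives $\mathbb E\Omega_{pq}=c_p-c_q$. Hence $S_{pq}=\mathbb EN_{pq}+c_q$ is symmetric, and

$$\sum_{p,q}\mathbb EN_{pq}\,H_qg_p=\nabla\Big(\frac12\sum_{p,q}S_{pq}\,g_p\cdot g_q\Big)-\sum_qc_qH_q\nabla E.\tag{4.2}$$

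Take $P=-(2r)^{-1}\sum_{p,q}S_{pq}\nabla E_p\cdot\nabla E_q$. ∎

*Proof of Lemma 3.2.* Replacing $\eta_m,P,\xi_m$ by $r\eta_m,P/r,\xi_m/r^2$ removes $r$ from (3.1). After discarding finitely many cycles, $\eta_0$ is as small as we wish. Put $F_m=E+\eta_mP$.

*Step 1: an auxiliary scale.* Define

$$\mu_0=\eta_0,\qquad \mu_{m+1}=\max\{\eta_{m+1},(1-\eta_m\mu_m/16)\mu_m\}.$$

This sequence is nonincreasing and $\mu_m\ge\eta_m$. In either case of the maximum, $\eta_{m+1}\mu_{m+1}^4\le\eta_{m+1}^5+16(\mu_m-\mu_{m+1})$. Therefore

$$\sum_m\eta_m\mu_m^4<\infty.\tag{4.3}$$

*Step 2: matrix estimates.* For $u\in\mathbb R^{2L}$ and $0<\mu\le1$, put

$$H=\nabla^2E(u),\qquad A=(H^2+\mu^2I)^{1/2},\qquad B=A-H.$$

Let $\Pi$ project orthogonally onto the eigenspaces of $H$ with nonnegative eigenvalues. These matrices commute, $B$ increases with $\mu$, and

$$\mu I\le A\le CI,\qquad 0\le B\le2A,\qquad \Pi B\Pi\le\mu I.\tag{4.4}$$

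Differentiating $A^2=H^2+\mu^2I$ along a unit direction in $u$ gives

$$AA'+A'A=HH'+H'H,$$
$$AA''+A''A=HH''+H''H+2(H')^2-2(A')^2.$$

Let $\lambda_j$ and $\alpha_j$ be the eigenvalues of $H$ and $A$ in a common eigenbasis. Since $\alpha_j+\alpha_l\ge\max\{|\lambda_j+\lambda_l|,2\mu\}$, we get $|A'_{jl}|\le|H'_{jl}|$ and then $|A''_{jl}|\le C/\mu$. Thus

$$\|\partial_uB\|\le C,\qquad \|\partial_u^2B\|\le C/\mu.\tag{4.5}$$

*Step 3: removing the noise in directions of positive curvature.* Define

$$\zeta_0=0,\qquad u_m=\theta_m-\zeta_m,\qquad \zeta_{m+1}=(I-\eta_mA_m)\zeta_m+\eta_m^2\Pi_m\xi_m,\tag{4.6}$$

with the matrices evaluated at $(u_m,\mu_m)$. We omit the index $m$ when possible and write $\bar\zeta=(I-\eta A)\zeta$. We have $\|\bar\zeta\|\le(1-\eta\mu)\|\zeta\|$ and $\eta\le\mu$, so $\|\zeta_m\|\le C$ by induction. Because the noise is centered,

$$\mathbb E_m\|\zeta_{m+1}\|^4\le\|\bar\zeta\|^4+C\eta^4\|\zeta\|^2+C\eta^8\le(1-\eta\mu/2)\|\zeta\|^4+C\eta\mu^5.$$

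Also $\mu_{m+1}^4\ge(1-\eta\mu/4)\mu^4$. A second induction gives $\mathbb E\|\zeta_m\|^4\le C\mu_m^4$. With $s_m=\|\zeta_m\|+\mu_m$, (4.3) yields

$$\sum_m\eta_m\,\mathbb Es_m^4<\infty.\tag{4.7}$$

Put $g=\nabla F_m(u_m)$, $D=\|g\|+\|B\zeta\|$ and $\Delta=u_{m+1}-u_m$. Both $D$ and $s$ are bounded, and $\eta\le s$. Substituting $\nabla F_m(\theta_m)=g+H\zeta+O(s^2)$ and $\|\nabla E(\theta_m)\|\le D+Cs$ in (3.1) gives

$$\Delta=\eta(B\zeta-g)+\eta^2(I-\Pi)\xi+O(\eta s^2+\eta^2D).\tag{4.8}$$

In particular,

$$\|\Delta\|\le C\eta(D+s),\qquad \|\mathbb E_m\Delta\|+\|\Pi\Delta\|\le C\eta(D+s^2).\tag{4.9}$$

*Step 4: descent.* Consider the uniformly bounded quantity $\Psi_m=F_m(u_m)+\zeta_m\cdot B_m\zeta_m$, and set $\rho=\eta(\eta D^2+Ds^2+s^4)$. Since $\|\Delta\|\le C\eta$, Taylor's formula gives

$$F_m(u_{m+1})\le F_m(u_m)+g\cdot\Delta+\tfrac12\Delta\cdot H\Delta+C\eta\|\Delta\|^2.$$

Here $\Delta\cdot H\Delta\le C\|\Pi\Delta\|^2$. By (4.8) and (4.9),

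$$\mathbb E_mF_m(u_{m+1})\le F_m(u_m)-\eta\|g\|^2+\eta\,g\cdot B\zeta+C\rho.\tag{4.10}$$

For the second term of $\Psi$, monotonicity in $\mu$ and (4.5) give

$$B_{m+1}\le B+\partial_uB[\Delta]+C\mu^{-1}\|\Delta\|^2I.$$

We evaluate the three quadratic forms at $\zeta_{m+1}=\bar\zeta+\eta^2\Pi\xi$, whose norm is at most $Cs$. Using (4.4) for the first and (4.9) for the others,

$$\begin{aligned}
\mathbb E_m(\zeta_{m+1}\cdot B\zeta_{m+1})&\le\bar\zeta\cdot B\bar\zeta+C\eta^4\mu\le\zeta\cdot B\zeta-\tfrac\eta2\|B\zeta\|^2+C\rho,\\
\mathbb E_m(\zeta_{m+1}\cdot\partial_uB[\Delta]\zeta_{m+1})&\le Cs^2\|\mathbb E_m\Delta\|+C\eta^3s(D+s)\le C\rho,\\
\mu^{-1}\|\Delta\|^2\|\zeta_{m+1}\|^2&\le C\eta s^2(D+s)^2\le C\rho.
\end{aligned}\tag{4.11}$$

Now $\|g\|^2-g\cdot B\zeta+\frac12\|B\zeta\|^2\ge D^2/12$. For small $\eta$, Young's inequality gives $C\rho\le\eta D^2/24+C'\eta s^4$. Adding (4.10) and (4.11), and changing $F_m$ to $F_{m+1}$, we obtain

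$$\mathbb E_m\Psi_{m+1}\le\Psi_m-\frac{\eta_m}{24}D_m^2+C\eta_ms_m^4+C(\eta_m-\eta_{m+1}).\tag{4.12}$$

Summation and (4.7) give $\sum\eta_m\mathbb ED_m^2<\infty$. Since $\|\nabla E(\theta_m)\|^4\le C(D_m^2+s_m^4)$, (3.2) follows. ∎

*Proof of Lemma 3.3.* Suppose $a_m\ge2\varepsilon$. Since $\sum\eta_j=\infty$, there is a first $n>m$ with $a_n<\varepsilon$. Then $\sum_{j=m}^{n-1}\eta_j\ge\varepsilon/C$, and $a_j\ge\varepsilon$ at all these indices. For large $m$, this contradicts the convergence of the given series. ∎

*Proof of Theorem 3.4.* The weights move by $O(\eta_m)$ within a cycle, and $\nabla E$ is Lipschitz. It therefore suffices to check the series condition of Lemma 3.3 for $a_m=\|\nabla E(\theta_m)\|$.

(i) We have $\theta_{m+1}=\theta_m-r\eta_m\nabla E(\theta_m)+O(\eta_m^2)$. Hence $E(\theta_{m+1})\le E(\theta_m)-\frac r2\eta_ma_m^2+C\eta_m^3$ for large $m$, and $\sum\eta_ma_m^2<\infty$.

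(ii) Lemma 3.2 gives $\sum\eta_ma_m^4<\infty$ almost surely.

(iii) For small $\eta$, define

$$\widehat E_\eta(\theta)=\max_u\Big\{E_2(u)-\frac{\|u-\theta\|^2}{2\eta}\Big\}.\tag{4.13}$$

The maximand is strongly concave. Its maximizer $u(\theta)$ is the unique solution of $u-\eta\nabla E_2(u)=\theta$ and is 2-Lipschitz in $\theta$. Thus $\nabla\widehat E_\eta(\theta)=\nabla E_2(u(\theta))$ is Lipschitz uniformly in $\eta$.

For $\eta=\eta_m$, the point $u(\theta_{m+1})$ is the intermediate iterate of cycle $m$. Consequently

$$\Delta_m:=\theta_{m+1}-\theta_m=-\eta_m\nabla E_1(\theta_m)-\eta_m\nabla\widehat E_{\eta_m}(\theta_{m+1}).$$

The function $W_m=E_1+\widehat E_{\eta_m}$ therefore satisfies $\nabla W_m(\theta_m)=-\Delta_m/\eta_m+O(\|\Delta_m\|)$. For large $m$,

$$W_m(\theta_{m+1})\le W_m(\theta_m)-\frac{\|\Delta_m\|^2}{2\eta_m}.$$

By (4.13) and (A1), $0\le W_{m+1}\le W_m$. Hence $\sum\eta_m\|\Delta_m/\eta_m\|^2<\infty$. Since $\|\Delta_m/\eta_m\|=a_m+O(\eta_m)$, the series condition holds. ∎

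*Proof of Lemma 3.5.* (i) Let $h$ be a translate of $\cos2\pi x-\cos4\pi x$ with $h(0)h'(0)<0$. One exists because $h^2$ is periodic and nonconstant. Direct integration gives $\langle h\rangle=0$ and $\langle h^2h''\rangle=6\pi^2$. Take $a=0$ and $\phi(x)=(2-2\int_0^xh)^{1/2}$, so that $h_1=h_2=h$.

For small $|\tau|$, the map $G(x)=x+\tau h(x)$ is a diffeomorphism. Let $K=G\circ G$, and define

$$v(x,\tau)=\frac{x-K^{-1}(x)}{\tau}-2h(x)-\tau^2.\tag{4.14}$$

This extends smoothly to $\tau=0$. From

$$K(x)=x+2\tau h+\tau^2hh'+\tfrac12\tau^3h^2h''+O(\tau^4)$$

we get $K^{-1}(x)=x-2\tau h+3\tau^2hh'+O(\tau^3)$. Thus $v=-3\tau hh'+O(\tau^2)$, which proves the first two assertions of (3.4).

Write $K=\mathrm{id}+J$, with $J$ periodic. A change of variable shows that $\langle\mathrm{id}-K^{-1}\rangle=\langle J(1+J')\rangle=\langle J\rangle$. Hence

$$\langle v(\cdot,\tau)\rangle=(3\pi^2-1)\tau^2+O(\tau^3).\tag{4.15}$$

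At $\eta=\tau$, the three step maps are

$$G,\qquad G,\qquad G^{-1}\circ G^{-1}+\tau^3.\tag{4.16}$$

Without the term $\tau^3$, every order would compose to the identity. For small $\tau$ all these maps have derivative at least $1/2$, so $T^\sigma_{\tau,\tau}(x)\ge x+2^{-3r}\tau^3$.

Finally, $\partial_\eta T^\sigma_{\eta,\tau}$ vanishes at $\eta=\tau=0$, where $\sum h_q=0$. It is therefore $O(\eta+\tau)$, uniformly in $x$ and $\sigma$. Raising $\eta$ from $\tau$ by at most $\varepsilon\tau^2$ changes the cycle map by at most $C\varepsilon\tau^3$. A sufficiently small $\varepsilon$ proves (i).

(ii) Take $a=1$ and $\phi'=\pm(\cos2\pi x+\cos4\pi x)$. Evaluate (3.3) at $v=0$, and put $\psi=\sum_{p,q}\mathbb EN_{pq}\,h_ph_q'$. The mean $\langle h_ph_q'\rangle$ is antisymmetric in $p,q$. Since $h_3=-h_1-h_2$ and $h_1=h_2+\phi'$,

$$\langle h_2h_3'\rangle=\langle h_3h_1'\rangle=\langle h_1h_2'\rangle=\langle\phi\phi'\phi''\rangle=-\tfrac12\langle(\phi')^3\rangle=\mp\tfrac38.$$

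Thus $\langle\psi\rangle=\mp\frac38\mathbb E\Gamma_{123}$. Choose the sign that makes this positive, and translate $\phi$ so that $\psi(0)\ge\langle\psi\rangle$. Then

$$v(x,\tau)=\frac\tau r\Big(\psi(x)-\tfrac12\langle\psi\rangle\Big)$$

satisfies (3.4) for small $\varepsilon$. The expansion (4.1), applied to these one-dimensional steps, gives $T^\sigma_{\eta,\tau}(x)-x=O(\tau^2)$ and

$$\mathbb ET^\sigma_{\eta,\tau}(x)-x=\eta(\eta-\tau)\psi(x)+\tfrac12\eta\tau\langle\psi\rangle+O(\tau^3).$$

This is at least $2\varepsilon\tau^2$ when $\varepsilon$ and $\tau$ are small. ∎

*Proof of Lemma 3.6.* Choose $t_0<1$ and $\delta$ so small that, for $0\le\tau\le t_0$, (3.4) holds, $|v|\le1/2$, and

$$\partial_\tau v(x,\tau)\ge0\quad\text{if }\operatorname{dist}(x,\mathbb Z)\le3\delta.\tag{4.17}$$

Define $t_j>0$ by $t_{j-1}=t_j+\varepsilon t_j^k$. Then $t_j\downarrow0$, $t_j\ge t_{j-1}/2$, and $\sum t_j^k<\infty$ by telescoping.

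By (A1), the sets $I_j=\{m:t_j\le\eta_m<t_{j-1}\}$ are consecutive finite intervals, possibly empty, that cover all large $m$. Put

$$n_j=|I_j|,\qquad \ell_j=\lfloor\varepsilon n_jt_j^{k+1}\rfloor,\qquad X_0=0,\qquad X_j=\ell_1+\dots+\ell_j.$$

The hypothesis on the rates gives

$$\sum_j\ell_jt_j^k\ge\varepsilon\sum_jn_jt_j^{2k+1}-\sum_jt_j^k=\infty.\tag{4.18}$$

In particular, $X_j\to\infty$. For $m\in I_j$, set $\tau_m=t_j$ and $b_{m+1}=b_m+\ell_j/n_j$, starting from zero at the first covered index. Then (3.5) holds, and $b_m\in[X_{j-1},X_j]$ for $m\in I_j$.

Let $\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,-3\delta]$ and to 0 on $[-2\delta,\infty)$. The function

$$t(x)=\sum_{j\ge1}(t_j-t_{j+1})\chi(x-X_j)$$

is nonincreasing and belongs to $C_b^\infty$. For $x\ge X_{j-1}-2\delta$ we have $t(x)\le t_j$, with equality if also $x\le X_j-3\delta$. Since $X_j$ is an integer, (4.17) gives

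$$v(x,t(x))\le v(x,t_j)\quad\text{on }[X_{j-1}-2\delta,X_j+2\delta].\tag{4.19}$$

This includes the case $\ell_j=0$.

Let $W(x)=\int_0^xv(y,t(y))\,dy$. For an integer $n$ with $[n-1,n]\subset[X_{j-1},X_j]$,

$$W(n)-W(n-1)\ge\varepsilon t_j^k-C\big(t(n-1)-t(n)\big).$$

The subtracted terms have a finite sum. Hence $W(x)\to\infty$ by (4.18), and $W(x')\ge W(x)-C$ whenever $x'\ge x\ge0$.

For $l\ge1$, let $Y_l$ be the first nonnegative point at which $W=l$. These points are at least 2 apart. Choose a smooth nondecreasing $\beta$, equal to 0 on $(-\infty,0]$ and to 1 on $[1,\infty)$, and set

$$V(x)=W(x)-\sum_{l\ge1}\beta(x-Y_l).\tag{4.20}$$

On $[Y_l,Y_{l+1}]$, both terms equal $l+O(1)$. Thus $V$ is bounded, as is each of its derivatives. Inequality (4.19) and $\beta'\ge0$ give (3.6). Finally, $V(Y_l+1)-V(Y_l)\le-1/2$, so the mean value theorem gives the last assertion. ∎

*Proof of Theorem 3.7.* For (i), apply Lemmas 3.5 and 3.6 with $k=2$. For (ii), number the examples so that $\mathbb E\Gamma_{123}\ne0$ and use $k=1$. In this case we may assume $\sum\eta_m^5<\infty$, since otherwise (i) applies.

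*Step 1: the network.* Take

$$(z^1,d^1)=(1,a),\qquad (z^2,d^2)=(i,0),\qquad (z^3,d^3)=(-1,0),\tag{4.21}$$

and give any further examples input zero. Each $E_q$ is a function of $x=w^R$ plus a function of $w^I$, so $x$ evolves independently of $w^I$. The terms depending on $x$ are

$$\tfrac12(f(x)-a)^2,\qquad \tfrac12f(x)^2,\qquad \tfrac12f(-x)^2.$$

For $x\ge1$, define

$$f(x)=\phi(x),\qquad f(-x)=\sqrt{M+2V(x)-(\phi(x)-a)^2-\phi(x)^2},\tag{4.22}$$

where $M$ makes the radicand at least 1. Joining the two pieces smoothly on $[-1,1]$ gives $f\in C_b^\infty$. For $x\ge1$, we have $\partial E/\partial w^R=V'(x)$, and the step maps are those of (3.3) with $V'$ in place of $v(\cdot,\tau)$.

*Step 2: comparison.* Let $x_m$ be the real weight at the start of cycle $m$. Choose $m_0$ so that the following hold for $m\ge m_0$:

- both lemmas apply, and $b_m\ge2$;
- the step maps defining $T^\sigma_{\eta_m,\tau_m}$ are increasing;
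- neither $x$ nor $b$ moves by more than $\delta/2$ during the cycle.

The gradients are bounded, so there is $R\ge1$ such that $x_0\ge R$ forces $x_{m_0}\ge b_{m_0}$. Assume $x_0\ge R$, and put $\lambda_m=b_m-x_m$.

If $\lambda_m<-\delta$, then $\lambda_{m+1}<0$. If $|\lambda_m|\le\delta$, all iterates of the cycle lie in the interval of (3.6). Comparing the steps one at a time then gives $x_{m+1}\ge T^{\sigma_m}_{\eta_m,\tau_m}(x_m)$. By (3.5),

$$\lambda_{m+1}\le\lambda_m+\omega_m,\qquad \omega_m=\varepsilon\tau_m^{k+1}-\big(T^{\sigma_m}_{\eta_m,\tau_m}(x_m)-x_m\big).\tag{4.23}$$

In case (i), $\omega_m\le0$ for every order. By induction, $x_m\ge b_m$ for all $m\ge m_0$.

In case (ii), $\mathbb E_m\omega_m\le-\varepsilon\tau_m^2$ and $|\omega_m|\le C\tau_m^2$. With $\lambda_+=\max\{\lambda,0\}$, Taylor's formula gives

$$(\lambda+\omega)_+^3\le\lambda_+^3+3\lambda_+^2\omega+3\lambda_+\omega^2+|\omega|^3.$$

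Since $-3\varepsilon\tau^2\lambda_+^2+C\tau^4\lambda_+\le C'\tau^6$, it follows that

$$\mathbb E_m(\lambda_{m+1})_+^3\le(\lambda_m)_+^3+C\eta_m^6\quad\text{whenever }\lambda_m\le\delta.$$

Stop at the first $m\ge m_0$ with $\lambda_m>\delta$. By Markov's inequality, the probability of ever stopping is at most $C\delta^{-3}\sum_{m\ge m_0}\eta_m^6$. This is below $1/2$ if $m_0$ was chosen large enough.

*Step 3: failure of convergence.* We have shown that $x_m\to\infty$, always in case (i) and with probability at least $1/2$ in case (ii). Its increments tend to zero, so its distance from the points where $V'\le-1/2$ tends to zero along a subsequence. As $V''$ is bounded, $\limsup|V'(x_m)|\ge1/2$.

Finally, replace $f(t)$ by $f(Rt)/R$ and $d^q$ by $d^q/R$. In the new network, $Rw$ follows the original iteration with the same rates, and the gradient is divided by $R$. The initial condition becomes $w^R\ge1$. ∎

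*Proof of Theorem 3.8.* In the balanced case, combine Theorems 3.4(ii) and 3.7(i). In the unbalanced case, combine Theorems 3.4(i) and 3.7(ii). ∎

## 5. Numerical Example

Let $Q=3$ and $\eta_m=\eta_0(m+1)^{-\alpha}$ with $0<\alpha\le1$. The table gives the exact range in which (2.4) holds almost surely throughout the class of Theorem 3.8. Its entries are counted from (2.5), and no simulation is involved.

| Presentation | $\mathbb E\Gamma_{123}$ | Range |
|---|---|---|
| 123 | 1 | $\alpha>1/3$ |
| Random cyclic shift of 123 | 1 | $\alpha>1/3$ |
| 123 or 321, with probabilities 0.51 and 0.49 | 0.02 | $\alpha>1/3$ |
| 123 or 321, with equal probabilities | 0 | $\alpha>1/5$ |
| Random reshuffling | 0 | $\alpha>1/5$ |
| 123321 | 0 | $\alpha>1/5$ |
| 123132 | 0 | $\alpha>1/5$ |

At $\alpha=1/4$, for instance, cyclic presentation can fail on a network on which random reshuffling drives the gradient to zero almost surely. Randomizing only the starting position of the cycle does not restore the guarantee.

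The fifth power can be read from (4.15) and (4.16). With $r=1$ and rate $\tau$, each cycle advances the weight by $\tau^3+O(\tau^4)$ along a mean uphill slope of about $28.6\,\tau^2$. To leading order, the error gains $28.6\,\tau^5$ per cycle on average, whatever the order.

## 6. Conclusion

For nonincreasing rates, at least three examples, and activations bounded with all their derivatives, the gradient convergence theorem of [1] extends exactly to cube-summable rates. A balanced presentation extends it exactly to rates with summable fifth powers, and no ordering within cycles goes further. Two examples presented cyclically need only (A1).

The proofs of sufficiency use only bounds on the $E_q$ and their derivatives, so they apply to any finite sum with those bounds. We have not determined the exact condition for nonmonotone rates, for balanced presentations with fewer than four bounded derivatives, or for two examples in other orders.
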